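# Beyond Optimal Weights: Sharp Limits of LLM Aggregation on Open-Ended Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Optimal Weight (OW) rule of Ai, Pan, Simchi-Levi, Tambe and Xu is Bayesian optimal when the mistakes of large language models (LLMs) spread evenly over a known number of options. They ask for optimal weights on open-ended questions. We study this problem when each question has its own unknown distribution of wrong answers, and compare aggregators with an oracle that knows this distribution. No weighted vote chosen from the accuracies guarantees a positive fraction of the oracle's error exponent. A nonlinear rule with the same inputs attains the whole exponent whenever no agent is more than 98% accurate. For unrestricted accuracies, the best possible fraction is exactly $2(\sqrt2-1)$. With $N$ agents, information of order $o(N/\log N)$ does not improve this constant, and the entire joint distribution improves it to exactly $6/7$.

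## 1 Introduction

Voting is the usual way to combine the answers of several LLMs. Ai et al. (2025) improve on majority voting (MV) by using accuracies and answer correlations. Their OW rule gives an agent of accuracy $x_i$ the weight
$$\log\frac{x_i}{1-x_i}+\log(K-1),$$
where $K$ is the number of options. The second term measures how unlikely two wrong agents are to agree, and it can decide the outcome. An agent of accuracy $0.9$ outvotes two agreeing agents of accuracy $0.7$ when $K=2$, and loses to them when $K\ge3$.

An open-ended question has no meaningful $K$. One question has a single tempting mistake, while on the next the mistakes rarely coincide. Multiple-choice questions with strong distractors pose the same difficulty. Ai et al. leave open-ended questions as an open problem, along with the value of prompt-specific weights and of information beyond second order. We take up the three together:

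> *How much of OW's performance can be kept when the distribution of wrong answers is unknown and changes from question to question?*

**Overview of Results.** Our benchmark knows the wrong-answer distribution of the current question. When that distribution is uniform, the benchmark is OW with the correct $K$. The table gives the largest fraction of its error exponent that can be guaranteed. Every entry is tight.

| Aggregator | Information available | Fraction |
|---|---|---|
| Weighted vote | any order from $1$ to $o(N/\log N)$ | $0$ |
| Any rule, accuracies at most 98% | accuracies | $1$ |
| Any rule | any order from $1$ to $o(N/\log N)$ | $2(\sqrt2-1)\approx0.828$ |
| Any rule | entire joint distribution | $6/7\approx0.857$ |

The first row already holds for accuracies below 98%, so the first two rows separate linear from nonlinear aggregation as widely as possible. One algorithm, Distractor-Adaptive Voting (DAV), attains the last three rows with three choices of a bonus function. Its error bounds do not depend on $K$.

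**Additional Discussions on Related Works.** Log-odds weights go back to Nitzan and Paroush (1982). Gao et al. (2016) determine the optimal exponent when confusion matrices are fixed across questions, and our benchmark exponent is an instance of their Chernoff information. Nonuniform wrong answers are modeled by Dong et al. (2012), who estimate their popularity from the votes, and by Lin et al. (2012), who use a Chinese restaurant process. Rozza et al. (2026) replace $K$ by the number of distinct answers observed. Our first lower bound covers that rule too. Balasubramanian et al. (2026) show that aggregation based on conditional independence can be suboptimal under latent factors. To our knowledge, no earlier work determines the cost of not knowing the wrong-answer distribution.

Competing for a fraction of an oracle's exponent is the idea of Feder and Merhav (2002), and the pairwise comparison in DAV is their weighted generalized likelihood ratio test. Their framework leaves the achievable fraction to be found for each problem. Our contribution is to find it here, through two new inequalities (Lemmas C.2 and C.3) and matching constructions.

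## 2 Model

There are $N$ agents and a set $S$ of $K$ labels, where $K$ may be arbitrarily large. Agent $i$ has accuracy $x_i\in(0,1)$. Write $y_i=1-x_i$ and $o_i=x_i/y_i$.

Each question has a *profile* $q_1\ge\dots\ge q_{K-1}\ge0$ summing to one. Given the question, agents answer independently. Agent $i$ is correct with probability $x_i$ and picks the $j$-th distractor with probability $y_iq_j$. Labels are shuffled uniformly at random. We denote the true label by $S^*$ and the answers by $A_1,\dots,A_N$. A *dataset* is a distribution $\Pi$ over profiles. A question is *$J$-uniform* if $q_1=\dots=q_J=1/J$.

Shuffling makes each agent's errors uniform, but it does not make the agents independent given $S^*$. Two wrong agents agree with probability $\mathbb E\sum_jq_j^2$. This equals $1/(K-1)$ only if almost every question is $(K-1)$-uniform, which is exactly the base model of Ai et al. We extend their standing condition $x_i\ge1/K$ as follows, and assume it throughout.

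**Assumption 2.1.** No agent favors a single distractor over the correct answer. That is, every question has $q_1\le\bar q:=\min\{1,o_1,\dots,o_N\}$.

Let $\mathrm{OPT}(\Pi)$ be the least error probability of an aggregator that is told the accuracies and the current profile, but not the shuffle. For $q\in[0,\bar q]$, define
$$b_i(q)=2\sqrt{x_iy_iq}+y_i(1-q)=1-(\sqrt{x_i}-\sqrt{y_iq})^2,\qquad I(q)=-\sum_i\log b_i(q).$$
The function $I$ is continuous, nonnegative and nonincreasing. Put $B(\Pi)=\mathbb E_\Pi\, e^{-I(q_1)}$.

For asymptotic statements, we fix a *pool* of $d$ models and use $n$ copies of each as agents. Thus $N=nd$, and $n\to\infty$ through even integers.

**Lemma 2.2.** For $n$ copies of a pool of $d$ models,
$$\frac{B(\Pi)}{2(n+1)^d}\le\mathrm{OPT}(\Pi)\le(K-1)B(\Pi).$$

An aggregator *retains the fraction $\xi$* on a pool if its error is at most $e^{o(n)}\mathrm{OPT}(\Pi)^\xi$, uniformly over $K$ and $\Pi$.

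An aggregator has *order $k$* if its decision rule, which may be randomized, depends only on $K$ and on the joint laws of $S^*$ with every $k$ answers. Order one amounts to knowing the accuracies. Order two includes the second-order information of Ai et al. Order $N$ is the entire joint distribution.

## 3 Limits of Weighted Voting

A *weighted vote* returns $\arg\max_{s\in S}\sum_iw_i\mathbf 1\{a_i=s\}$ for some $w\in\mathbb R^N$, breaking ties uniformly. MV and OW are weighted votes. So is the Inverse Surprising Popularity rule of Ai et al., because after shuffling $\mathbb P(A_i=s\mid A_j=t)$ depends on the labels only through whether $s=t$.

One might hope to repair OW by choosing an effective $K$. No choice of weights works.

**Theorem 3.1.** For every $\varepsilon>0$, there are a pool with accuracies below $1/2$ and integers $J_A<J_B$ with $1/J_A=\bar q$ such that the following holds for all large $n$. For every $w\in\mathbb R^N$, there is $J\in\{J_A,J_B\}$ such that the weighted vote errs with probability at least $e^{-\varepsilon I(1/J)}$ on every question with $q_1=1/J$.

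The pool contains many weak models and one stronger model. Against a strong distractor, the weak models are pure noise. Against a milder one, they carry most of the information. Appendix B.2 shows that replacing $K$ by the number of observed answers fails on the same pool.

## 4 Leveraging First-order Information Nonlinearly

When a weighted vote compares labels $s$ and $t$, it ignores the agents who chose neither. Yet their answers indicate how concentrated the mistakes are. DAV uses this evidence.

Call $g:[0,\infty)\to[0,\infty)$ a *bonus function* if it is nondecreasing and 1-Lipschitz, with $g(0)=0$. We use the convention $0\log0=0$.

> **Algorithm 1: Distractor-Adaptive Voting (DAV)**
>
> 1. **Input:** accuracies $x_1,\dots,x_N$ and a bonus function $g$.
> 2. Observe $a_1,\dots,a_N$. Let $n_s$ be the number of votes for $s$.
> 3. For distinct submitted labels $s,t$, compute
> $$G(s,t)=\sum_{i:a_i=s}\log o_i+\max_{0\le q\le\bar q}\Big\{n_t\log q+(N-n_s-n_t)\log(1-q)+g(I(q))\Big\}.$$
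> 4. **Output:** the submitted label $s$ with $G(s,t)>G(t,s)$ for every other submitted $t$. If there is none, output any label.

The bonus favors explanations under which the benchmark rarely errs, since a competitor must also rarely err there. The bounds below hold for every ensemble, replicated or not. Set
$$c=\min_i\min\{x_i,y_i\},\qquad C_N=60N^4/c.$$

**Theorem 4.1.** Suppose all $x_i\le e^4/(1+e^4)\approx0.982$. On every question, DAV with $g(u)=u$ errs with probability at most $C_Ne^{-I(q_1)}$. It therefore retains the fraction $1$ on every such pool.

In this range, knowing the profile adds nothing to the exponent. For arbitrary accuracies, we scale the bonus down.

**Theorem 4.2.** Let $\xi^*=2(\sqrt2-1)$. On every question, DAV with $g(u)=\xi^*u$ errs with probability at most $C_Ne^{-\xi^*I(q_1)}$. It therefore retains the fraction $\xi^*$ on every pool.

## 5 Leveraging Higher-order Information

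### 5.1 The Value of Higher Orders

Correlations reveal how often mistakes coincide across the dataset, so they might be expected to improve these guarantees. In the worst case they do not, even at nearly linear order.

**Theorem 5.1.** Let $1\le k=o(N/\log N)$.

- (a) For every $\xi>0$, there is a pool on which no weighted vote of order $k$ retains $\xi$.
- (b) For every $\xi>2(\sqrt2-1)$, there is a pool on which no aggregator of order $k$ retains $\xi$.

Hence the constant in Theorem 4.2 is optimal, and Theorem 4.1 needs some cap on the accuracies. The entire distribution does help, but it cannot replace knowledge of the individual question.

**Theorem 5.2.** Let $T=-\log B(\Pi)$. DAV with $g(u)=\min\{u,T\}$ has error at most $2C_NB(\Pi)^{6/7}$ on $\Pi$. Consequently, the Bayes rule for the joint law of $(S^*,A_1,\dots,A_N)$ retains $6/7$ on every pool. For every $\xi>6/7$, there is a pool on which no aggregator retains $\xi$, even if it knows $\Pi$.

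A single number, $T$, thus supplies the whole worst-case benefit of knowing the dataset.

### 5.2 Aggregation Without Ground Truth

The accuracies used in Section 4 can be recovered from exact second-order information, without labels or $K$. The argument adapts the rank-one method of Parisi et al. (2014). Let $R_{ab}$ be the probability that two distinct agents, copies of models $a$ and $b$, agree. We allow $a=b$.

**Proposition 5.3.** If $R_{aa}+R_{bb}-2R_{ab}>0$ for some $a,b$, then every model $j$ satisfies
$$x_j=\kappa+\sqrt{(1-\kappa)(R_{jj}-\kappa)},\qquad\text{where }\ \kappa=\frac{R_{aa}R_{bb}-R_{ab}^2}{R_{aa}+R_{bb}-2R_{ab}}.$$
Otherwise all accuracies are equal, and MV attains $\mathrm{OPT}(\Pi)$.

## 6 Conclusion and Discussion

With unknown, question-specific distractors, OW's optimality cannot be recovered by computing other weights from low-order information. At the level of error exponents, a nonlinear rule recovers all of it for accuracies up to 98%. In general, the limits are exactly $2(\sqrt2-1)$ and $6/7$.

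These results are theoretical, and the polynomial prefactors make the bounds uninformative for very small ensembles. Like the base model of Ai et al., ours keeps each agent's accuracy constant across questions. We have not determined the largest cap for which Theorem 4.1 holds, or the fraction retained by weights tuned to the entire distribution.

## A Omitted Details in Section 2

### A.1 Proof of Lemma 2.2

It suffices to treat one profile.

For the upper bound, vote with weights $w_i=\log(o_i/q_1)\ge0$. By Markov's inequality, distractor $j$ scores at least as much as the truth with probability at most
$$\prod_i\big(x_ie^{-w_i/2}+y_iq_je^{w_i/2}+y_i(1-q_j)\big)\le\prod_ib_i(q_1).$$
Sum over $j$.

For the lower bound, consider the event that, within each model, equally many copies choose the truth and the first distractor. On this event, exchanging these two labels in the shuffle leaves the likelihood unchanged. Every rule therefore has conditional error at least $1/2$.

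For a model with parameters $x,y,b$, the tie has probability $b(q_1)^n\,\mathbb P(Z_1+\dots+Z_n=0)$. Here the $Z_j\in\{0,\pm1\}$ are i.i.d., taking each nonzero value with probability $\sqrt{xyq_1}/b(q_1)$. By symmetry and Cauchy–Schwarz,
$$\mathbb P(Z_1+\dots+Z_n=0)=\sum_h\mathbb P(Z_1+\dots+Z_{n/2}=h)^2\ge\frac1{n+1}.$$
Multiply over the $d$ models. ∎

## B Omitted Details in Section 3

### B.1 Proof of Theorem 3.1

We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4). For independent symmetric $X_i$, constants $|c_i|\le1$ and $t>0$, it gives
$$\mathbb P\Big(\Big|\sum_ic_iX_i\Big|>t\Big)\le2\,\mathbb P\Big(\Big|\sum_iX_i\Big|>t\Big).$$

Let $\ell\ge50$ be an integer and $L=\ell^4$. The pool has $L$ weak models of accuracy $1/L$ and one strong model of accuracy $4/L$. Put $J_A=L-1$ and $J_B=4L$. Applying $-\log b_i\ge1-b_i$ to the strong and the weak agents, respectively, gives
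$$I(1/J_A)\ge n/L,\qquad I(1/J_B)\ge n/4.\tag{1}$$

Let $Z_i$ be $1$ if agent $i$ is correct, $-1$ if it picks the first distractor, and $0$ otherwise. The error probability is at least $\frac12\mathbb P(\sum_iw_iZ_i\le0)$. For both values of $q_1$, we have $\mathbb E|Z_i|\le2/L$ for weak agents and $\mathbb E|Z_i|\le5/L$ for strong agents.

Let $V=\sum_{\text{strong}}|w_i|$. Let $H$ consist of the $n\ell^3$ weak agents with the largest $|w_i|$, and put $\tau=\min_{i\in H}|w_i|$.

**Case 1: $\tau n\ell\ge10V$.** Take $q_1=1/J_A$. Each weak $Z_i$ is then symmetric, taking each nonzero value with probability $1/L$. If $\tau=0$, then $V=0$ and the error is at least $1/4$. So assume $\tau>0$.

Tilt the probabilities of $\pm1$ on $H$ to $(1\pm\ell^{-2})/L$. The mean of $\sum_HZ_i$ becomes $2n/\ell^3$. The relative entropy per agent is at most the $\chi^2$ divergence, which is $2\ell^{-4}/L$. Changing measure and using the law of large numbers gives
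$$\mathbb P\Big(\sum_HZ_i>n/\ell^3\Big)\ge e^{-2n/(\ell L)-o(n)},$$
where the $o(n)$ term does not depend on $w$.

Apply contraction to the weak agents, with $X_i=w_iZ_i$, $c_i=\tau/w_i$ on $H$, and $c_i=0$ elsewhere. By symmetry,
$$\mathbb P\Big(\sum_{\text{weak}}w_iZ_i<-\tau n/\ell^3\Big)\ge\tfrac14e^{-2n/(\ell L)-o(n)}.$$
Independently, by Markov's inequality, the strong agents contribute at most $10V/L\le\tau n/\ell^3$ with probability at least $1/2$. By (1), the error is at least $e^{-(3/\ell)I(1/J_A)}$ for large $n$.

**Case 2: $\tau n\ell<10V$.** Take $q_1=1/J_B$. Let $F$ consist of the $\lceil50n/\ell\rceil$ strong agents with the largest $|w_i|$, so that $\sum_F|w_i|\ge50V/\ell$. The following three events are independent.

- All $i\in H$ have $Z_i=0$. This has probability at least $(1-2/L)^{n\ell^3}\ge e^{-4n/\ell}$.
- All $i\in F$ have $w_iZ_i=-|w_i|$. This has probability at least $(8L)^{-|F|}$.
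- The remaining agents contribute at most $50V/\ell$. Their expected absolute contribution is at most $2n\tau+5V/L\le25V/\ell$, so this has probability at least $1/2$.

Together they imply $\sum_iw_iZ_i\le0$. By (1), the error is at least $e^{-O(\ell^{-1}\log\ell)\,I(1/J_B)}$ for large $n$.

Taking $\ell$ large completes both cases. ∎

### B.2 Using the Number of Observed Answers

Consider OW with the true accuracies and with $K$ replaced by the number of distinct submitted labels, as in the single-answer rule of Rozza et al. (2026). In the construction above, take $K=4L+1$ and spread the mass $1-q_1$ evenly over the other distractors.

Each weak agent picks each label with probability at least $1/(8L)$. Hence all labels appear, and the rule coincides with OW, except with probability at most $Ke^{-n/8}$. Both lower bounds in B.1 are at least $e^{-O(n\ell^{-1}\log\ell)}$. For large $\ell$ the exceptional event is negligible, so the conclusion of Theorem 3.1 holds for this rule on one of these two profiles.

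## C Omitted Details in Section 4

### C.1 Reduction to a One-Agent Inequality

For $0<q<q'<\bar q$ and $\lambda\in[0,1]$, define
$$M_{i,\lambda}(q,q')=x_i^\lambda(y_iq')^{1-\lambda}+(y_iq)^\lambda x_i^{1-\lambda}+y_i(1-q)^\lambda(1-q')^{1-\lambda}.$$

**Lemma C.1.** Let $\varphi=g\circ I$ for a bonus function $g$, and let $\gamma\ge0$. Suppose that for all $0<q<q'<\bar q$ there is $\lambda\in[0,1]$ with
$$\prod_iM_{i,\lambda}(q,q')\le e^{\gamma-\lambda\varphi(q)-(1-\lambda)\varphi(q')}.\tag{2}$$
Then DAV errs with probability at most $C_Ne^{\gamma-\varphi(q_1)}$ on every question.

*Proof.* Fix labels $s\ne t$, and record each answer only as $s$, $t$ or "other". Let $P_q$ be the law of this record when $s$ is correct and distractor $t$ has share $q$. Let $\tilde P_q$ be the law with the two labels exchanged. For a record $a$,
$$e^{G(s,t)}\prod_iy_i=\max_qe^{\varphi(q)}P_q(a),\qquad e^{G(t,s)}\prod_iy_i=\max_qe^{\varphi(q)}\tilde P_q(a).$$
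Since $\min\{u,v\}\le u^\lambda v^{1-\lambda}$, condition (2) gives
$$\sum_a\min\{e^{\varphi(q)}P_q(a),\,e^{\varphi(q')}\tilde P_{q'}(a)\}\le e^\gamma.\tag{3}$$
The left side is continuous and symmetric in $(q,q')$, so (3) holds on all of $[0,\bar q]^2$.

Let $D$ be the event that $n_t\ge1$ and $G(s,t)\le G(t,s)$. The maximizer $q'$ in $G(t,s)$ can be chosen as a function of $(n_s,n_t)$, so it takes at most $(N+1)^2$ values. On $D$, we have $e^{\varphi(q)}P_q(a)\le e^{\varphi(q')}\tilde P_{q'}(a)$ for every $q$. Summing (3) over the possible maximizers yields
$$P_q(D)\le4N^2e^{\gamma-\varphi(q)}.\tag{4}$$

To sum over distractors without a factor $K$, put $\theta=c/N^2\le\bar q$. Since $b_i(\theta)\le y_i(1+2/N)$, we have $I(\theta)\ge I(0)-2$, and hence $\varphi(\theta)\ge\varphi(q_1)-2$. For $q<\theta$ and a record with $n_t\ge1$,
$$P_q(a)\le(q/\theta)(1-\theta)^{-N}P_\theta(a)\le2(q/\theta)P_\theta(a).$$
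Apply (4) at $\theta$ if $q<\theta$, and at $q$ otherwise. For every $q\le q_1$, we obtain
$$P_q(D)\le8e^2N^2(q/\theta)\,e^{\gamma-\varphi(q_1)}.$$

DAV errs only if $D$ occurs for some distractor or nobody submits the truth. The shares sum to one, and the latter event has probability $e^{-I(0)}\le e^{-\varphi(q_1)}$. Finally, $8e^2N^4/c+1\le C_N$. ∎

### C.2 Two Inequalities

Fix one agent with odds $o$, and let $0<q<q'<1$ with $q'\le o$. Drop the index $i$ and write
$$\alpha=\sqrt{q/o},\quad\beta=\sqrt{q'/o},\quad r=y(1-q),\quad r'=y(1-q'),\quad\Delta=\beta^2-\alpha^2.$$
Then $0<\alpha<\beta\le1$ and $r-r'=x\Delta$. With $b=b(q)$ and $b'=b(q')$, we have
$$M_\lambda=x(\beta^{2-2\lambda}+\alpha^{2\lambda})+r^\lambda r'^{\,1-\lambda},$$
$$b=2x\alpha+r,\qquad b'=2x\beta+r',\qquad1=x(1+\beta^2)+r'.$$
The function $\lambda\mapsto M_\lambda$ is log-convex, with $M_0=1$. Also, for $\delta\in[0,\Delta]$,
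$$(r-x\delta)(r'+x\delta)=rr'+x^2\delta(\Delta-\delta)\ge rr'.\tag{5}$$

**Lemma C.2.** For $\lambda\in[2/5,1/2]$, we have $M_\lambda\le b^{\,2-4\lambda}\,b'^{\,6\lambda-2}$.

*Proof.* By log-convexity, it suffices to check the endpoints. At $\lambda=1/2$, the AM–GM inequality gives $M_{1/2}\le(b+b')/2\le b'$.

At $\lambda=2/5$, we claim that some $\delta\in[0,\Delta]$ satisfies
$$\beta^{6/5}+\alpha^{4/5}\le\big[(2\alpha+\delta)(2\beta-\delta)\big]^{2/5}(1+\beta^2)^{1/5}.\tag{6}$$
Given the claim, (5) and Hölder's inequality yield
$$
\begin{aligned}
M_{2/5}&\le[x(2\alpha+\delta)]^{2/5}[x(2\beta-\delta)]^{2/5}[x(1+\beta^2)]^{1/5}+(r-x\delta)^{2/5}(r'+x\delta)^{2/5}r'^{\,1/5}\\
&\le b^{2/5}b'^{\,2/5}.
\end{aligned}
$$

To prove the claim, take $u_1,u_2>0$ with $u_1+u_2\le1+\beta^2$, and set $H=\beta^{3/2}u_1^{-1/4}+\alpha u_2^{-1/4}$. By Hölder's inequality, the left side of (6) is at most $H^{4/5}(1+\beta^2)^{1/5}$. It remains to arrange $H^2\le(2\alpha+\delta)(2\beta-\delta)$.

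- **If $\alpha+\beta\ge1$,** take $(u_1,u_2)=(\beta^2,1)$ and $\delta=\beta-\alpha\le\Delta$. Both sides equal $(\alpha+\beta)^2$.
- **If $\alpha\ge\beta^2$,** take $(u_1,u_2)=(\beta^4/\alpha^2,\alpha^2/\beta^2)$ and $\delta=0$. This is allowed because $u_1+u_2-1-\beta^2=\Delta(\beta^2/\alpha^2-1/\beta^2)\le0$. Both sides equal $4\alpha\beta$.
- **Otherwise,** take $(u_1,u_2)=(1,\beta^2)$ and $\delta=\Delta$. Since $\alpha<\beta^2$, we have $H^2=\beta^3+2\alpha\beta+\alpha^2/\beta\le\beta^3+3\alpha\beta$. Since $\alpha+\beta<1$, we have $\Delta\le\beta-\alpha$, and so
$$(2\alpha+\Delta)(2\beta-\Delta)\ge4\alpha\beta+\Delta(\beta-\alpha)=4\alpha\beta+\beta^3+\alpha^3-\alpha\beta(\alpha+\beta)\ge\beta^3+3\alpha\beta.$$

This proves the claim. ∎

**Lemma C.3.** Given $0<q<q'<1$, define $\lambda\in(0,1/2)$ by
$$\lambda\log(e^4/q)=(1-\lambda)\log(e^4/q').$$
Then $M_\lambda\le b^\lambda b'^{\,1-\lambda}$ for every $o\in[q',e^4]$.

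*Proof.* First let $o=q'$, so that $\beta=1$ and $b'=1$. Take $\delta=1-\alpha\le\Delta$. Then $2\alpha+\delta=2-\delta=1+\alpha$. By (5) and Cauchy–Schwarz,
$$M_{1/2}\le\sqrt{x(2\alpha+\delta)\cdot x(2-\delta)}+\sqrt{(r-x\delta)(r'+x\delta)}\le\sqrt{bb'}.$$
Log-convexity gives $M_\lambda\le M_{1/2}^{2\lambda}\le b^\lambda$, as required.

We now show that the inequality persists as $o$ grows. Put
$$p=\frac{2\sqrt{oq'}}{2\sqrt{oq'}+1-q'},\qquad\eta=\sqrt{\frac q{q'}}\,\frac{1-q'}{1-q},\qquad h=4-\log o,\qquad z=(\tfrac12-\lambda)h.$$
The number $\eta\in(0,1)$ does not depend on $o$. By the choice of $\lambda$,
$$o^\lambda q'^{\,1-\lambda}+q^\lambda o^{1-\lambda}=(2\sqrt{oq})^\lambda(2\sqrt{oq'})^{1-\lambda}\cosh z.$$
After division by $(r/r')^\lambda b'$, the desired inequality becomes $p\eta^\lambda\cosh z+1-p\le F(p)$, where $F(p)=(1-p+\eta p)^\lambda$. Equivalently,
$$\eta^\lambda\,\frac{\cosh z-1}{1-p}\le\frac{F(p)-(1-p)F(0)-pF(1)}{p(1-p)}.\tag{7}$$

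The right side is minus the second divided difference $F[0,p,1]$. Since $F'''<0$ on $[0,1]$, it increases with $p$, and hence with $o$.

For $o<e^4$, the logarithmic derivative of the left side with respect to $\log o$ is
$$-(\tfrac12-\lambda)\coth(z/2)+p/2\le-2/h+p/2.$$
This is nonpositive whenever $hp\le4$. If $o\ge1$, then $h\le4$. If $o=e^{-u}<1$, then $q'\le o$ gives $p\le2o/(1+o)$, so $hp\le2(4+u)/(1+e^u)\le4$.

The left side of (7) is therefore nonincreasing in $o$, and (7) extends from $o=q'$ to the whole interval. ∎

### C.3 Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, the $\lambda$ of Lemma C.3 is the same for all agents. Multiplying over agents gives (2) with $\varphi=I$ and $\gamma=0$.

For Theorem 4.2, take $\lambda=\sqrt2-1$, so that $\xi^*=2\lambda$ and $\lambda^2=1-2\lambda$. Then $2-4\lambda=\xi^*\lambda$ and $6\lambda-2=\xi^*(1-\lambda)$. Lemma C.2 gives (2) with $\varphi=\xi^*I$ and $\gamma=0$.

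Lemma C.1 now yields both error bounds. The retained fractions follow from Lemma 2.2 and Jensen's inequality, which gives $\mathbb E\,e^{-\xi I(q_1)}\le B(\Pi)^\xi$ for $\xi\in[0,1]$. ∎

## D Omitted Details in Section 5

Write $\mathrm{Err}_J$ for the error of a decision rule on $J$-uniform questions.

### D.1 Hiding a Question Type

The next lemma uses the standard device of moment matching.

**Lemma D.1.** Fix a pool and positive integers $J_0<J$ with $1/J_0\le\bar q$. Suppose an aggregator of order $k=o(N/\log N)$ retains $\xi\ge0$. Then for each $n$, one of the decision rules it uses with $K=J+k$ satisfies both
$$\mathrm{Err}_{J_0}\le e^{-\xi I(1/J_0)+o(n)}\qquad\text{and}\qquad\mathrm{Err}_J\le e^{-\xi I(1/J)+o(n)}.$$

*Proof.* Consider $k$ agents on a $U$-uniform question. The law of $S^*$ and of which agents are wrong does not depend on $U$. Given that $h\ge1$ of them are wrong, a specified assignment of $j$ distinct wrong labels to them has probability
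$$\frac{U(U-1)\cdots(U-j+1)}{(K-1)\cdots(K-j)}\,U^{-h}.$$
This is a polynomial in $1/U$ of degree at most $k-1$.

Let $J_j=J+j-1$ for $j=1,\dots,k$. By Lagrange interpolation, every such polynomial $P$ satisfies $P(1/J_0)=\sum_jc_jP(1/J_j)$, with fixed coefficients summing to one. The nodes are at least $(J+k)^{-2}$ apart, so $|c_j|\le(J+k)^{2k}$.

Put $\eta=k^{-1}(J+k)^{-2k}=e^{-o(n)}$. Let $\Pi$ give mass $1/k$ to each $J_j$-uniform type with $j\ge1$. Let $\Pi'$ give that type mass $1/k-\eta c_j$, and give the $J_0$-uniform type mass $\eta$. The two datasets have the same information of order $k$, so the aggregator uses the same rule on both.

Its errors on $\Pi$ and $\Pi'$ are at least $\mathrm{Err}_J/k$ and $\eta\,\mathrm{Err}_{J_0}$, respectively. Lemma 2.2 and the monotonicity of $I$ give $\mathrm{OPT}(\Pi)\le Ke^{-I(1/J)}$ and $\mathrm{OPT}(\Pi')\le Ke^{-I(1/J_0)}$. The claim follows. ∎

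### D.2 Proof of Theorem 5.1

Part (a) follows from Theorem 3.1 with $\varepsilon<\xi$ and Lemma D.1 with $(J_0,J)=(J_A,J_B)$. Both exponents are linear in $n$ by (1), so the $o(n)$ terms are negligible.

For part (b), fix integers $m,v\ge1$ and $J\ge2$. The pool has one strong model with error rate $J^{-m}$ and $v$ ordinary models with error rate $1/J$. Thus $\bar q=1$. From the definition of $b_i$,
$$e^{-I(1)}\le3^{n(v+1)}J^{-n(m+v)/2},\qquad e^{-I(1/J)}\le3^{n(v+1)}J^{-n(m/2+v)}.\tag{8}$$

For $s\ne t$, consider the outcome in which all ordinary agents answer $s$ and all strong agents answer $t$.

- On a $J$-uniform question, this outcome occurs together with $S^*=s$ with probability at least $2^{-nv}J^{-n(m+1)}/(K(K-1))$.
- On a $1$-uniform question, it occurs together with $S^*=t$ with probability at least $2^{-n}J^{-nv}/(K(K-1))$.

Average over ordered pairs $(s,t)$ the probability that a given rule outputs $s$ on this outcome. The average is either at most $1/2$ or at least $1/2$. Hence every rule satisfies
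$$\mathrm{Err}_J\ge2^{-nv-1}J^{-n(m+1)}\qquad\text{or}\qquad\mathrm{Err}_1\ge2^{-n-1}J^{-nv}.\tag{9}$$

Combine (8) and (9) with Lemma D.1 for $J_0=1$, and let $n\to\infty$. Any retained fraction satisfies
$$\xi\le\max\Big\{\frac{m+1}{m/2+v},\ \frac{2v}{m+v}\Big\}+O_{m,v}\Big(\frac1{\log J}\Big).$$
As $m\to\infty$ with $v/m\to1/\sqrt2$, both ratios tend to $2/(1+\sqrt2)=2(\sqrt2-1)$. Choose $m$ and $v$ first, and then take $J$ large. ∎

### D.3 Proof of Theorem 5.2

Let $\varphi=\min\{I,T\}$ and $\lambda=3/7$. By Lemma C.2,
$$-\sum_i\log M_{i,\lambda}(q,q')\ge\tfrac27I(q)+\tfrac47I(q')\ge\tfrac37\varphi(q)+\tfrac47\varphi(q')-\tfrac T7.$$
Lemma C.1 therefore applies with $\gamma=T/7$. The error on $\Pi$ is at most
$$C_Ne^{T/7}\,\mathbb E_\Pi\big[e^{-I(q_1)}+e^{-T}\big]=2C_Ne^{-6T/7}.$$
The Bayes rule does at least as well, so it retains $6/7$ by Lemma 2.2.

For the lower bound, use the pool of D.2 with $K=J+1$. Let a question be $1$-uniform with probability $J^{-nv/2}$ and $J$-uniform otherwise. By (8) and Lemma 2.2,
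$$\mathrm{OPT}(\Pi)\le2J\cdot3^{n(v+1)}J^{-n(m/2+v)}.$$
By (9), every rule has error at least $2^{-nv-2}J^{-n\max\{m+1,\,3v/2\}}$ on $\Pi$. Hence any retained fraction satisfies
$$\xi\le\frac{\max\{m+1,\,3v/2\}}{m/2+v}+O_{m,v}\Big(\frac1{\log J}\Big).$$
With $v=2m/3$ and $m\to\infty$ through multiples of three, the ratio tends to $6/7$. Again take $J$ large last. ∎

### D.4 Proof of Proposition 5.3

Let $\rho=\mathbb E_\Pi\sum_jq_j^2$ and $\kappa=\rho/(1+\rho)$. Since $\rho\le\bar q$, every accuracy is at least $\kappa$. From $R_{ab}=x_ax_b+\rho y_ay_b$, we get
$$(1-\kappa)(R_{ab}-\kappa)=(x_a-\kappa)(x_b-\kappa).\tag{10}$$
It follows that $R_{aa}+R_{bb}-2R_{ab}=(x_a-x_b)^2/(1-\kappa)$ and that $(R_{aa}-\kappa)(R_{bb}-\kappa)=(R_{ab}-\kappa)^2$. The latter equation is linear in $\kappa$, and for $x_a\ne x_b$ its solution is the stated one. Taking $a=b=j$ in (10) then gives $x_j$.

Suppose instead that all accuracies are equal, and let $n_s\ge n_t$. Pair each shuffle in which $t$ is correct and $s$ is distractor $j$ with the shuffle that exchanges them. The exchange cannot decrease the likelihood, because $x\ge yq_j$. So a label with the most votes maximizes the posterior for every profile. ∎
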